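\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\pop}{\mathrm{pop}}

\title{Optimal Simulation of Nonlinear Iterative Methods\\ with a Quantum Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many queries a quantum computer needs to carry out $T$ steps of a quadratic iteration on amplitude-encoded vectors. Suppose that the iterates stay in the unit ball, that the affine and the quadratic coefficients are block-encoded with normalizations $\alpha$ and $\beta$, and that the iteration magnifies infinitesimal errors by at most $K$. The answer is $\alpha KT(1+R^2)$, where $R=\beta KT$. Our algorithm does not require $R$ to be small, and its gate count is logarithmic in the dimension and polylogarithmic in the accuracy. The matching lower bound holds for $K\ge7$, $\alpha\ge4$ and $T$ above a polylogarithmic threshold. Thus a cost nearly linear in $T$, as for the quantum Kaczmarz method, is attainable while $R=O(1)$, whereas a nonlinearity of constant strength makes the optimal cost cubic in $T$. The same law holds for quadratic differential equations.
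\end{abstract}

\section{Introduction}

Iterative methods fall into two classes, according to whether the update is affine in the current iterate. The Kaczmarz method and the coordinate descent method for a linear system belong to the first class. Gradient descent for a non-quadratic objective and time stepping for a nonlinear differential equation belong to the second. A quantum computer can store an iterate of dimension $n$ in the amplitudes of $\log n$ qubits, and for the first class it is well understood how to update such a state many times. This paper determines what the second class costs.

The scheme we study is
\begin{equation}\label{eq:iter}
x_0=0,\qquad x_t=b_t+A_tx_{t-1}+B_t(x_{t-1}\otimes x_{t-1}),\qquad t=1,\dots,T,
\end{equation}
where $b_t\in\C^n$, $A_t$ is $n$-by-$n$ and $B_t$ is $n$-by-$n^2$. The vector $b_1$ serves as the initial guess. Updates of any fixed higher degree reduce to this form (Remark~\ref{rem:degree}). The Jacobian of step $t$ is $J_t=A_t+B_t(x_{t-1}\otimes I+I\otimes x_{t-1})$. We say that the iteration has \emph{sensitivity at most} $K\ge1$ if
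\begin{equation}\label{eq:K}
\|J_tJ_{t-1}\cdots J_{s+1}\|\le K\qquad\text{for all }1\le s<t\le T .
\end{equation}
This is the usual notion of numerical stability, and it concerns only the actual trajectory. A Kaczmarz step with a unit row $a$ has $A_t=I-aa^T$ and $B_t=0$, so $K=1$.

The difficulty with \eqref{eq:iter} is that a step uses two copies of a state that cannot be cloned. In \cite{LO,Reb}, each new iterate is made by consuming several copies of the previous one, and the cost is exponential in $T$. The interior point method of \cite{KP} avoids this by tomography, at a cost polynomial in $n$. In \cite{SX}, Shao and Xiang asked for simulations that are polylogarithmic in $n$ and linear or polynomial in $T$. They gave simulations with $O(T\log n)$ gates for the Kaczmarz and coordinate descent methods, and left general iterations aside. For products of orthogonal projections, Gao and Ji \cite{GJ} have since reduced the number of queries to $O(\sqrt T)$ at constant error.

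Most later work on nonlinear problems concerns differential equations. In \cite{Liu}, Liu et al.\ used Carleman linearization to treat dissipative quadratic equations in which the ratio of nonlinearity to dissipation is below one. The extensions in \cite{Jen,Wang} cover more systems, but still need the nonlinearity to be weak in a suitable sense. In \cite{Lloyd}, Lloyd et al.\ proposed a mean-field method that keeps many interacting copies of the state. They argued that quadratically many copies suffice for reasonably stable dynamics, without giving a bound in terms of the sensitivity. Bravyi et al.\ \cite{Bravyi} treat strongly nonlinear equations with noise. They record as open whether generic strongly nonlinear differential equations can be solved in time polynomial in both the evolution time and $\log n$. On the negative side, the exponential lower bounds of \cite{Liu,Lewis} use dynamics that separate nearby initial states exponentially fast, so they do not apply when $K$ is bounded.

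These results leave open how the cost of a stable, strongly nonlinear iteration depends on $T$, and in particular whether it can be linear. We settle this question in the block-encoding model. Let $\alpha$ be the normalization of $b_t$ and $A_t$, let $\beta$ be that of $B_t$, and put $R=\beta KT$. For trajectories in the unit ball, we show that the query complexity is
\begin{equation}\label{eq:law}
\alpha KT\,(1+R^2)
\end{equation}
up to logarithmic factors. Theorem~\ref{thm:upper} is the upper bound and Theorem~\ref{thm:lower} is the lower bound. The first factor is the cost of an affine iteration. The number $R$ is a finite-time analogue of the ratio in \cite{Liu}, and \eqref{eq:law} shows that the price of passing $R=1$ is quadratic in $R$. For $\alpha$ and $\beta$ of constant size, the complexity is $(KT)^3$. Theorem~\ref{thm:ode} gives the same law for differential equations.

The algorithm stores the trajectory as a bosonic coherent state. This state is an exact null vector of a linear operator built from the coefficients, and we prove that the operator has a singular value gap of order $1/(KT)$. The state is then grown along a path chosen to make the cost optimal. Several ingredients are borrowed. Coherent states were used to linearize dynamics in \cite{KS,ESP}, and linear systems in the monomials of a solution were used for quantum equation solving in \cite{CG}. Following a path of gapped states by projections goes back to \cite{AT,WA}, and was applied to linear systems in \cite{LT}. Our gap estimate uses a decomposition like that of the martingale method \cite{Nach}. The lower bound combines the adversary method \cite{Amb} with signal restoration in the spirit of von Neumann \cite{vN}.

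Our conventions are as follows.
\begin{enumerate}
\item[i.] A unitary \emph{block-encodes} a matrix $Z$, possibly rectangular, if $Z$ is the block selected by setting the ancillas to zero at the input and at the output. As in \cite{SX}, $|0^\bot\rangle|\cdots\rangle$ stands for a component in which the ancillas are not all zero.
\item[ii.] $\|\cdot\|$ is the Euclidean or the operator norm. $\mathrm{SWAP}_{i,j}$ exchanges registers $i$ and $j$.
\item[iii.] $\tO$ hides powers of $\log(2\alpha KT/\epsilon)$, where $\epsilon$ is the accuracy.
\end{enumerate}

\section{The quantum algorithm for quadratic iterations}\label{sec:alg}

Assume that $\|x_t\|\le1$ for all $t$ and that \eqref{eq:K} holds for a known $K$. For known $\alpha\ge1$ and $0\le\beta\le\alpha$, we are given block-encodings of
\begin{equation}\label{eq:oracles}
\sum_t|t\rangle\langle t|\otimes\frac{b_t}{\alpha},\qquad
\sum_t|t\rangle\langle t|\otimes\frac{A_t}{\alpha},\qquad
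\sum_t|t\rangle\langle t|\otimes\frac{B_t}{\beta}.
\end{equation}
The last one is absent if $\beta=0$. A \emph{query} is one use of any of them or of its inverse, possibly controlled. We append $T$ identity steps to the iteration and put $L=2T$. Then $x_t=x_T$ for $T<t\le L$, and \eqref{eq:K} still holds.

The idea is to keep copies of the iterates in a form in which using a copy does not change the state. Let $\F=\F_1\otimes\cdots\otimes\F_L$, where each $\F_t=\bigoplus_{m\ge0}\mathrm{Sym}^m(\C^n)$ is a bosonic Fock space with annihilation operators $a_{t,1},\dots,a_{t,n}$. We collect these into the maps
\[
a_t=\sum_i e_i\otimes a_{t,i},\qquad a_t^{\otimes2}=\sum_{i,j}e_i\otimes e_j\otimes a_{t,i}a_{t,j}
\]
from $\F$ to $\C^n\otimes\F$ and to $\C^{n^2}\otimes\F$. The operator $\N_t=a_t^\dag a_t$ counts the particles in $\F_t$, and $(a_t^{\otimes2})^\dag a_t^{\otimes2}=\N_t(\N_t-1)$. Given amplitudes $r_1\ge\cdots\ge r_L\ge0$, define the coherent state
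\[
\Omega=\Omega_1\otimes\cdots\otimes\Omega_L,\qquad
\Omega_t=e^{-r_t^2\|x_t\|^2/2}\bigoplus_{m\ge0}\frac{(r_tx_t)^{\otimes m}}{\sqrt{m!}} .
\]
It satisfies $a_t\Omega=r_tx_t\otimes\Omega$. By \eqref{eq:iter}, it is therefore annihilated by
\begin{equation}\label{eq:D}
D=\sum_{t=1}^L|t\rangle\otimes D_t,\qquad
D_t=a_t-r_tb_t-\frac{r_t}{r_{t-1}}A_ta_{t-1}-\frac{r_t}{r_{t-1}^2}B_ta_{t-1}^{\otimes2},
\end{equation}
where the last two terms are omitted if $t=1$ or $r_t=0$. Note that $D$ is built from the coefficients and the amplitudes alone. If it has a gap, we can project onto $\Omega$ without knowing the trajectory.

We start at $r=0$, where $\Omega$ is the vacuum, and raise the amplitudes gradually. Let $C$ be a sufficiently large absolute constant, and put
\[
\Lambda=\Big\lceil C\log_2\frac{2\alpha KT}{\epsilon}\Big\rceil,\quad
\rho=\sqrt\Lambda\Big(\sqrt2\,\beta K+\frac1L\Big),\quad
M=3\rho^2L^2,\quad N=\lceil\rho L\sqrt\Lambda\,\rceil .
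\]
Then $\sum_{u=1}^L1/u\le\Lambda$, $M=O((1+R)^2\Lambda)$ and $N=O((1+R)\Lambda)$. Let $\chi$ be the piecewise linear function that equals $\sqrt{\max(u,0)}$ at every integer $u$. For $0\le\lambda\le L$ we use the amplitudes
\begin{equation}\label{eq:ramp}
r_t(\lambda)=\rho\,\chi(\lambda+1-t).
\end{equation}
They form a ramp whose front moves from $t=0$ to $t=L$. A superscript $(j)$ refers to the value $\lambda=jL/N$. Finally, let $\Pi$ be the projector onto the states with
\begin{equation}\label{eq:cut}
\sum_t\N_t\le M,\qquad \N_t\le2r_t^2+\Lambda\quad(1\le t\le L),
\end{equation}
and let $\hO=\Pi\Omega/\|\Pi\Omega\|$.

\begin{algorithm}[ht]
\caption{\bf The quantum simulation of a quadratic iteration}\label{alg}
\begin{algorithmic}[1]
\STATE Start in the vacuum $\hO^{(0)}$, and put $j=0$.
\STATE For $i=j,j+1$, filter the singular values of $D^{(i)}\Pi^{(i)}$ to obtain a block-encoding of an operator $Y^{(i)}\approx|\hO^{(i)}\rangle\langle\hO^{(i)}|$.
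\STATE Amplify the largest singular value of $Y^{(j+1)}Y^{(j)}$ to one, and apply the resulting circuit. This takes $\hO^{(j)}$ to $\hO^{(j+1)}$.
\STATE Increase $j$ by one, and return to step 2 if $j<N$. Call the circuit applied so far $U$.
\STATE Apply a block-encoding of a multiple of $\sum_{t>T}a_t$, which extracts one copy of $x_T$. Then apply $U^\dag$ to the remaining registers.
\end{algorithmic}
\end{algorithm}

We now justify these steps. Fix $\lambda$ and let $p=\lceil\lambda\rceil$. By \eqref{eq:ramp}, $r_t>0$ exactly when $t\le p$, and $r_t\ge\rho\sqrt{p-t}$ for $t<p$. Hence
\begin{equation}\label{eq:rampfacts}
\beta^2K^2\sum_{t<p}\frac1{r_t^2}\le\frac12,\qquad
\sum_tr_t^2\le\rho^2L^2,\qquad
\|r(\lambda)-r(\lambda')\|\le\rho\sqrt\Lambda\,|\lambda-\lambda'| .
\end{equation}
The last bound follows from $(\sqrt u-\sqrt{u-1})^2\le1/u$. The first will give the gap, the second the norm of $D\Pi$, and the third the number of steps.

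\begin{lemma}\label{lem:gap}
Every $\psi\in\F$ with a bounded number of particles satisfies
\[
\|\psi-\langle\Omega,\psi\rangle\Omega\|\le\sqrt2\,KL\,\|D\psi\| .
\]
\end{lemma}

\begin{proof}
Put $c_t=a_t-r_tx_t$. The components $c_{t,i}$ are annihilation operators whose vacuum is $\Omega_t$. Thus the vectors $c_{t,i}^\dag\Omega_t$ are orthonormal and orthogonal to $\Omega_t$, and $c_t^\dag c_t\succeq I-|\Omega_t\rangle\langle\Omega_t|$.

Let $P_t$ project the first $t$ factors of $\F$ onto $\Omega_1\otimes\cdots\otimes\Omega_t$, with $P_0=I$. Since $c_t$ commutes with $P_{t-1}$,
\begin{equation}\label{eq:first}
\|\psi-\langle\Omega,\psi\rangle\Omega\|^2=\sum_{t=1}^L\|(P_{t-1}-P_t)\psi\|^2\le\sum_{t=1}^L\|P_{t-1}c_t\psi\|^2 .
\end{equation}
It suffices to bound each term on the right by $2K^2L\|D\psi\|^2$. For $t>p$ this is clear, because $c_t=D_t$.

For $t\le p$ put $\xi_t=c_t/r_t$. For $2\le t\le p$ define an operator $E_t$ on $\C^n\otimes\F$ by
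\[
E_t(v\otimes\phi)=\frac1{r_{t-1}}\sum_iB_t(e_i\otimes v)\otimes c_{t-1,i}\,\phi .
\]
Substituting $a_t=r_t(x_t+\xi_t)$ into \eqref{eq:D} and using \eqref{eq:iter}, we get $\xi_1=D_1/r_1$ and $\xi_t=D_t/r_t+(J_t+E_t)\xi_{t-1}$. Therefore
\begin{equation}\label{eq:duhamel}
\xi_t=\sum_{s=1}^t\Phi_{t,s}\frac{D_s}{r_s},\qquad
\Phi_{t,s}=(J_t+E_t)\cdots(J_{s+1}+E_{s+1}),
\end{equation}
with $\Phi_{t,t}=I$. The operator $\Phi_{t,s}$ acts only on $\C^n$ and on $\F_s,\dots,\F_{t-1}$.

Fix $t\le p$. We claim that $\varphi_s:=\|\Phi_{t,s}^\dag P_{t-1}\|\le\sqrt2K$ for all $s\le t$. Write $J_{u,s}=J_u\cdots J_{s+1}$, with $J_{s,s}=I$. Expand the product in \eqref{eq:duhamel} according to the smallest index $u$ at which $E_u$ is chosen. For $y$ in the range of $I\otimes P_{t-1}$ this gives
\begin{equation}\label{eq:orth}
\Phi_{t,s}^\dag y=J_{t,s}^\dag y+\sum_{u=s+1}^tJ_{u-1,s}^\dag E_u^\dag\,\Phi_{t,u}^\dag y .
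\end{equation}
In $\Phi_{t,u}^\dag y$, the first $u-1$ factors are still $\Omega_1,\dots,\Omega_{u-1}$. On such a vector, $E_u^\dag$ applies $B_u^\dag/r_{u-1}$ and turns the first of the two resulting copies of $\C^n$ into an excitation of $\F_{u-1}$, by the isometry $e_i\mapsto c_{u-1,i}^\dag\Omega_{u-1}$. So the $u$-th summand has norm at most $K\beta\varphi_u\|y\|/r_{u-1}$, and it lies in the range of $P_{u-2}-P_{u-1}$. The first term of \eqref{eq:orth} lies in the range of $P_{t-1}$. All these ranges are mutually orthogonal, whence
\[
\varphi_s^2\le K^2+\beta^2K^2\sum_{u=s+1}^t\frac{\varphi_u^2}{r_{u-1}^2}.
\]
The claim follows from \eqref{eq:rampfacts} by downward induction on $s$.

By duality, $\|P_{t-1}\Phi_{t,s}D_s\psi\|\le\sqrt2K\|D_s\psi\|$. Since $r_t\le r_s$ for $s\le t$, equation \eqref{eq:duhamel} yields
\[
\|P_{t-1}c_t\psi\|\le\sqrt2K\sum_{s\le t}\|D_s\psi\|\le\sqrt{2L}\,K\|D\psi\| ,
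\]
as required.
\end{proof}

Next we put $D$ on qubits. Identify $\F$ with the Fock space over $\C^L\otimes\C^n$. A vector with at most $M$ particles is stored on a \emph{stack}, which consists of a counter holding the particle number $m$ and $\lfloor M\rfloor$ slots with state space $\C^L\otimes\C^n$. The first $m$ slots are in a symmetric state and the others are blank. We call such states of the stack symmetric. The $\C^L$ part of a slot is its \emph{label}. Then $\N_t$ counts the occupied slots with label $t$, and $\Pi$ is a classical test on the counter and the labels. On symmetric states $a_t=\sqrt m\,\langle t|_m$. Here $\langle t|_m$ tests and erases the label of slot $m$, moves the $\C^n$ part of this slot to an output register, and decreases the counter.

\begin{lemma}\label{lem:block}
With $O(1)$ queries and $\tO(M^2\log n)$ other gates one can block-encode an operator that equals $D\Pi/(5\alpha\sqrt M)$ on symmetric states. This operator and its adjoint both preserve the symmetry of the stack.
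\end{lemma}

\begin{proof}
Define
\[
\pop_t=\frac1{\sqrt m}\sum_{j=1}^m\langle t|_m\,\mathrm{SWAP}_{j,m}\;\N_t^{-1/2},
\]
and let it vanish where $\N_t=0$. To block-encode it, prepare the uniform superposition of the positions $j$ that carry the label $t$, and swap slots $j$ and $m$. Then project $j$ onto the uniform superposition of $1,\dots,m$, and apply $\langle t|_m$. On symmetric states $\pop_t=a_t\N_t^{-1/2}$. Its adjoint inserts a slot and sums over all positions for it, so the adjoint also preserves symmetry.

Each of the four terms of $D$ has the form $\pm\sum_t|t\rangle\otimes O_tw_t$, where the pairs $(O_t,w_t)$ are
\begin{gather*}
\Big(\pop_t,\ \sqrt{\N_t}\Big),\qquad
\Big(\frac{b_t}\alpha,\ \alpha r_t\Big),\qquad
\Big(\frac{A_t}\alpha\,\pop_{t-1},\ \frac{\alpha r_t}{r_{t-1}}\sqrt{\N_{t-1}}\Big),\\
\Big(\frac{B_t}\beta\,\pop_{t-1}^2,\ \frac{\beta r_t}{r_{t-1}^2}\sqrt{\N_{t-1}(\N_{t-1}-1)}\Big).
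\end{gather*}
On the range of $\Pi$, the sum $\sum_tw_t^2$ is at most $M$, $\alpha^2M$, $\alpha^2M$ and $3\alpha^2M$, respectively. For the last bound, recall that $r_t>0$ implies $r_{t-1}\ge\rho$. Hence \eqref{eq:cut} gives
\[
w_t^2\le\beta^2\frac{\N_{t-1}}{r_{t-1}^2}\,\N_{t-1}\le\beta^2\Big(2+\frac\Lambda{\rho^2}\Big)\N_{t-1}\le3\alpha^2\N_{t-1}.
\]

To implement a term, we test $\Pi$ and prepare $\sum_tw_t|t\rangle$, divided by the square root of its bound, conditionally on the labels. We then apply $O_t$ conditionally on $t$. For the term with $b_t$, the preparation is a uniform superposition followed by a controlled rotation, since $r_t\le\rho\sqrt L$. For the other terms, $w_t$ is nonzero for at most $M$ values of $t$. Partial sums of $w_t^2$ are then computed with $O(M^2)$ comparisons of labels, and the state is prepared one bit of $t$ at a time. A linear combination of the four circuits has normalization at most $(3+\sqrt3)\alpha\sqrt M$, which one more rotation raises to $5\alpha\sqrt M$.
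\end{proof}

From now on we restrict all operators to symmetric states, as Lemma~\ref{lem:block} permits. We treat rotations by explicitly computed angles as exact. Errors of gates add, so $O(\Lambda)$ bits of precision suffice for the final accuracy.

Steps 2 and 3 use quantum singular value transformation \cite[Corollary 18, Lemmas 25 and 29]{GSLW}. Let $Z=\sum_i\sigma_i|u_i\rangle\langle v_i|$ be block-encoded, and let $f$ be a real polynomial of degree $k$, even or odd, with $|f|\le1$ on $[-1,1]$. With $O(k)$ uses of the encoding and its inverse, one can block-encode
\[
f(Z)=\sum_if(\sigma_i)|v_i\rangle\langle v_i|\quad(f\text{ even}),\qquad
f(Z)=\sum_if(\sigma_i)|u_i\rangle\langle v_i|\quad(f\text{ odd}).
\]
For $0<\gamma,\delta<1/2$ there is such an even $f$ of degree $O(\gamma^{-1}\log(1/\delta))$ that is within $\delta$ of $1$ on $[0,\gamma/2]$ and within $\delta$ of $0$ on $[\gamma,1]$. There is also such an odd $f$ of degree $O(\log(1/\delta))$ that is within $\delta$ of $1$ on $[1/2,1]$.

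\begin{lemma}\label{lem:filter}
Put $\delta=2^{-\Lambda/3}$. With $O(\alpha KL\sqrt M\Lambda)$ queries one can block-encode a Hermitian operator $Y$ with $\big\|Y-|\hO\rangle\langle\hO|\big\|\le\delta$.
\end{lemma}

\begin{proof}
In the state $\Omega$, the numbers $\N_t$ and $\sum_t\N_t$ are Poisson variables with means at most $r_t^2$ and $\rho^2L^2$. A Poisson variable $X$ with mean at most $\mu$ has $\mathbb E\,2^X\le e^\mu$, so $\Pr[X>2\mu+\Lambda-2]\le4\cdot2^{-\Lambda}$. Also $M\ge2\rho^2L^2+\Lambda$. Hence, if $\Pi'$ is obtained from $\Pi$ by lowering any of the cutoffs in \eqref{eq:cut} by at most two, then
\[
\|\Omega-\Pi'\Omega\|\le\eta:=2\sqrt{L+1}\;2^{-\Lambda/2},
\qquad\text{and likewise}\qquad \|\Omega-\hO\|\le\eta .
\]
For suitable projectors of this kind, $a_t\Pi\Omega=r_tx_t\otimes\Pi'\Omega$ and $a_t^{\otimes2}\Pi\Omega=r_t^2x_t^{\otimes2}\otimes\Pi''\Omega$. Comparing with $D_t\Omega=0$, we find $\|D_t\Pi\Omega\|\le4\alpha r_t\eta$. Therefore $\|D\hO\|\le8\alpha\rho L\eta$.

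Consider $D$ on the range of $\Pi$, and put $g=1/(\sqrt2KL)$. The smallest singular value $\sigma_0$ is at most $8\alpha\rho L\eta$, which is at most $g\delta/3$ when $C$ is large. Every two-dimensional subspace contains a unit vector orthogonal to $\Omega$. By Lemma~\ref{lem:gap} and the min-max principle, all other singular values are therefore at least $g$. The same lemma shows that the right singular vector $v$ for $\sigma_0$ satisfies $\big\||v\rangle\langle v|-|\Omega\rangle\langle\Omega|\big\|\le\sigma_0/g\le\delta/3$.

Take the even polynomial $f$ with $\gamma=g/(5\alpha\sqrt M)$ and error $\delta/3$, and put $Y=\Pi f(D\Pi/(5\alpha\sqrt M))\Pi$. Then $Y$ is within $\delta/3$ of $|v\rangle\langle v|$. Since $\eta\le\delta/3$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume $\|x_t\|\le1$, \eqref{eq:K} and \eqref{eq:oracles}, and let $0<\epsilon<1$. Algorithm~\ref{alg} is a unitary circuit that prepares
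\begin{equation}\label{eq:out}
|X_T\rangle=\frac16\,|0\rangle\otimes\tilde x+|0^\bot\rangle|\cdots\rangle,\qquad\|\tilde x-x_T\|\le\epsilon,
\end{equation}
with
\[
O\Big(\alpha KT(1+R^2)\log^{7/2}\frac{2\alpha KT}\epsilon\Big)
\]
queries, where $R=\beta KT$. It uses $\tO((1+R^4)\log n)$ other gates per query, and $\tO((1+R^2)\log n)$ qubits besides the ancillas of the oracles.
\end{theorem}

\begin{proof}
By \eqref{eq:rampfacts} and the choice of $N$, we have $\|r^{(j+1)}-r^{(j)}\|\le1$. Hence
\[
\omega:=\langle\Omega^{(j+1)},\Omega^{(j)}\rangle=\exp\Big(-\frac12\sum_t\big(r_t^{(j+1)}-r_t^{(j)}\big)^2\|x_t\|^2\Big)\ge e^{-1/2}.
\]
Write $W=|\hO^{(j+1)}\rangle\langle\hO^{(j)}|$ and $Z=Y^{(j+1)}Y^{(j)}$. Lemma~\ref{lem:filter} gives $\|Z-\omega W\|\le3\delta$. So the largest singular value of $Z$ is within $3\delta$ of $\omega$, and all the others are at most $3\delta$. Its leading singular vectors $u,v$ satisfy $\big\||u\rangle\langle v|-W\big\|\le9\delta/\omega$.

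Let $f$ be the odd polynomial above, of degree $k=O(\Lambda)$. Markov's inequality for polynomials gives $|f(\sigma)|\le k^2\sigma$, and so $\|f(Z)-W\|=O(\Lambda^2\delta)$. The unitary that block-encodes $f(Z)$ therefore maps $|0\rangle\hO^{(j)}$ to within $O(\Lambda\sqrt\delta)$ of $|0\rangle\hO^{(j+1)}$. In particular, the same ancillas can be used for every $j$. Adding the errors, we see that $U|0\rangle$ is within $O(N\Lambda\sqrt\delta)$ of $|0\rangle\hO^{(N)}$.

For step 5, let $S=T^{-1/2}\sum_{t>T}a_t$. We block-encode $S\Pi/\sqrt M$ by taking the first term in the proof of Lemma~\ref{lem:block} and projecting $t$ onto the uniform superposition of $T+1,\dots,L$. Since $x_t=x_T$ for these $t$, we have $S\Omega^{(N)}=\nu\,x_T\otimes\Omega^{(N)}$ with
\[
\nu=\frac\rho{\sqrt T}\sum_{u=1}^T\sqrt u\ge\frac23\rho T\ge\frac{\sqrt M}6 .
\]
One rotation reduces the factor $\nu/\sqrt M$ to $1/6$. As in Lemma~\ref{lem:filter}, truncation changes the result by $O(\eta)$. After $U^\dag$ we obtain \eqref{eq:out} with error $O(N\Lambda\sqrt\delta)$, which is at most $\epsilon$ when $C$ is large.

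Each of the $N$ rounds uses $O(\Lambda)$ filters. The number of queries is thus
\[
O\big(N\Lambda\cdot\alpha KL\sqrt M\Lambda\big)=O\big(\alpha KT(1+R)^2\Lambda^{7/2}\big).
\]
The gate count follows from Lemma~\ref{lem:block}. The stack and its workspace take $\tO(M\log n)$ qubits.
\end{proof}

The state \eqref{eq:out} has the same form as the output in \cite{SX}, with a normalization independent of $T$. A Hadamard test on the circuit estimates inner products with $x_T$. Amplitude amplification gives the normalized state of $\tilde x$ with $O(1/\|\tilde x\|)$ runs.

\begin{remark}\label{rem:degree}
Consider updates $x\mapsto\sum_{k\le q}A_{t,k}x^{\otimes k}$ of fixed degree $q$, whose coefficient matrices are block-encoded with constant normalization. One such update is performed by $q-1$ quadratic steps that build $(x,x^{\otimes2},\dots,x^{\otimes q})$, followed by an affine step that forms the sum and erases the powers. After dividing the vectors by $\sqrt q$, all parameters have changed by constant factors. The cost is thus $\tO((KT)^3)$ queries. For example, take gradient descent with step $h$ for a real polynomial whose gradient is given in this way. If the Hessian lies between $0$ and $2I/h$ at the iterates, then $K=1$, and a trajectory in the unit ball costs $\tO(T^3)$ queries.
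\end{remark}

\section{The lower bound}\label{sec:lower}

The two factors in \eqref{eq:law} have separate origins. In $T$ steps, the affine part can accumulate and amplify a signal so weak that noticing it takes $\alpha KT$ queries. In the same time, the quadratic part can multiply two numbers of size $1/R$ and return a result of that size. The unit ball has room for $R^2$ such numbers, so the iteration can compute the parity of $R^2$ weakly encoded bits. The point to check is that it can do so with bounded sensitivity.

Let $d=2^k$, let $\sigma\in\{\pm1\}^d$, and put $\delta_j=2^{(j-k)/2}/4$ for $0\le j\le k$. We define vectors $z^0=\delta_0\sigma$ and $z^\ell=Q_\ell(z^{\ell-1})$ for $1\le\ell\le2k$. Each map $Q_\ell$ acts on disjoint consecutive pairs of coordinates. With $\delta=\delta_{j-1}$,
\begin{equation}\label{eq:gates}
Q_{2j-1}(u,v)=\Big(\frac{uv}\delta,\ \frac{u^2+v^2}{2\delta}\Big),\qquad
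Q_{2j}(p,q)=\sqrt2\,p\Big(2-\frac q\delta\Big).
\end{equation}
If $u,v\in\{\pm\delta\}$, then $(p,q)=(uv/\delta,\delta)$, and the output of $Q_{2j}$ is $\delta_j\,\mathrm{sign}(uv)$. So every $z^\ell$ has norm $1/4$, and $z^{2k}=\frac14\prod_i\sigma_i$.

Let $H_\ell$ be the Jacobian of $Q_\ell$ at $z^{\ell-1}$. On one pair,
\[
H_{2j-1}=\frac1\delta\begin{bmatrix}v&u\\u&v\end{bmatrix},\qquad
H_{2j}=\sqrt2\begin{bmatrix}1&-uv/\delta^2\end{bmatrix}.
\]
Therefore
\begin{equation}\label{eq:restore}
\|H_\ell\|\le2,\qquad H_{2j}H_{2j-1}=0 .
\end{equation}
In particular, every product of three consecutive Jacobians vanishes.

The quadratic coefficients in \eqref{eq:gates} are too large for a single step, so we apply each $Q_\ell$ slowly. Let $G=2^g$ be the largest power of two with $7G\le K$. Let $d$ be the largest power of two with $\sqrt d\le\beta GT/224$, or $d=1$ if there is none. Put
\[
m_0=\lfloor T/2\rfloor,\qquad m_{2j-1}=m_{2j}=\Big\lceil\frac2{\beta G\delta_{j-1}}\Big\rceil .
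\]
The iterate is $x=(y^0,\dots,y^{2k})$, where $y^\ell$ has the dimension of $z^\ell$ and starts at zero. Regard $Q_0$ as the constant map with value $z^0$. For $\ell=0,\dots,2k$, \emph{stage} $\ell$ consists of
\begin{enumerate}
\item[(a)] $m_\ell$ steps, each of which adds $Q_\ell(y^{\ell-1})/(Gm_\ell)$ to $y^\ell$;
\item[(b)] $g$ steps, each of which doubles $y^\ell$;
\item[(c)] one step that halves $y^0,\dots,y^{\ell-1}$.
\end{enumerate}
Any remaining steps are the identity.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C'$ with the following property. Let $\alpha\ge4$, $0\le\beta\le\alpha$, $K\ge7$ and $T\ge C'\log K\,\log(2+R)$, where $R=\beta KT$. Then there is a family of real iterations \eqref{eq:iter} and oracles \eqref{eq:oracles}, with $n=O(1+R^2)$, $\|x_t\|\le1$ and sensitivity at most $K$, on which any quantum algorithm needs
\[
\Omega\big(\alpha KT(1+R^2)\big)
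\]
queries to estimate the last coordinate of $x_T$ within $1/8$ with probability $2/3$. The matrices $A_t$ and $B_t$ are the same throughout the family.
\end{theorem}

\begin{proof}
We first check that the iteration above has the stated parameters. Its dimension is at most $4d$, and $d=\Theta(1+R^2)$ because $K/14<G\le K/7$. Since $\sum_{j=1}^k1/\delta_{j-1}\le14\sqrt d$, the number of steps in all stages is at most
\[
\frac T2+(2k+1)(g+2)+\frac4{\beta G}\sum_{j=1}^k\frac1{\delta_{j-1}}\le\frac{3T}4+(2k+1)(g+2).
\]
This is at most $T$ when $C'$ is large.

The linear parts of the maps \eqref{eq:gates} have norm at most $2\sqrt2$. Their quadratic parts, as matrices acting on $y\otimes y$, have norm at most $\sqrt2/\delta_{j-1}$. Hence $\|A_t\|\le4$ and $\|B_t\|\le\beta$, and we may fix any block-encodings of these matrices.

By induction, $y^\ell=z^\ell$ at the end of stage $\ell$. During that stage $\|y^\ell\|\le1/4$, $\|y^{\ell-i}\|\le2^{1-i}/4$ for $i\ge1$, and the later registers vanish. So $\|x_t\|^2\le7/48$. The last coordinate of $x_T$ is $\frac14\prod_i\sigma_i$.

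For the sensitivity, introduce an infinitesimal perturbation $(\Delta^0,\dots,\Delta^{2k})$ at any moment. At any later moment, the perturbation of $y^\ell$ has the form
\[
\gamma\Delta^\ell+\theta H_\ell w^{\ell-1},\qquad0\le\gamma\le G,\quad0\le\theta\le1 .
\]
Here $w^{\ell-1}$ is the perturbation of $y^{\ell-1}$ during part (a) of stage $\ell$, where it is constant. We have $\theta=0$ if $\ell=0$ or if no step of that part lies between the two moments. The vector $w^{\ell-1}$ has the same form. Substituting repeatedly and using \eqref{eq:restore}, we bound the perturbation of $y^\ell$ by
\[
G\big(\|\Delta^\ell\|+2\|\Delta^{\ell-1}\|+4\|\Delta^{\ell-2}\|\big),
\]
where terms with a negative index are zero. The whole perturbation thus grows by a factor of at most $7G\le K$.

Only $b_1,\dots,b_{m_0}$ depend on $\sigma$. For these steps,
\[
\frac{b_t}\alpha=\sin\vartheta\,\frac\sigma{\sqrt d},\qquad\sin\vartheta=\frac1{4\alpha Gm_0}.
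\]
We block-encode this vector as follows. Prepare the uniform superposition of the $d$ coordinates, rotate a flag qubit by the angle $\sigma_i\vartheta$ on coordinate $i$, and flip the flag.

Let $\sigma^{(i)}$ be $\sigma$ with its $i$-th sign changed. Let $P_i$ project onto the states in which the query is switched on, $t\le m_0$, and the coordinate is $i$. Up to unitaries independent of $\sigma$, a query or an inverse query is a unitary $O_\sigma$ for which $O_\sigma^\dag O_{\sigma^{(i)}}-I$ is supported on the range of $P_i$ and has norm $2\sin\vartheta$.

Let $\psi_\sigma$ be the state of an algorithm, with measurements deferred, and consider
\[
V=2^{-d}\sum_\sigma\sum_{i=1}^d\big|\langle\psi_\sigma,\psi_{\sigma^{(i)}}\rangle\big| .
\]
Initially $V=d$. The algorithm determines the parity of $\sigma$ with probability $2/3$, so at the end $V\le\frac{2\sqrt2}3d$. The projectors $P_i$ are mutually orthogonal, so one query changes $V$ by at most
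\[
2^{-d}\sum_{\sigma,i}2\sin\vartheta\,\|P_i\psi_\sigma\|\,\|P_i\psi_{\sigma^{(i)}}\|\le2\sin\vartheta .
\]
The number of queries is therefore $\Omega(d/\sin\vartheta)=\Omega(\alpha KT(1+R^2))$.
\end{proof}

A constant number of Hadamard tests on a circuit for \eqref{eq:out} with $\epsilon\le1/100$ gives the required estimate. Hence Theorem~\ref{thm:upper} is optimal up to its logarithmic factor.

\begin{remark}
The bound also holds for algorithms that output only the normalized state of $x_T$, within trace distance $1/100$. Let $e$ be the last coordinate vector, and let one more step add $1/4$ to a new coordinate $e'$. A measurement in a basis containing $(e\pm e')/\sqrt2$ then returns the correct parity with probability at least $1/8$, and never returns the wrong one. A constant number of approximate copies therefore determines the parity.
\end{remark}

\section{Quadratic differential equations}

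The number $R$ essentially does not change when the time step of a discretization is refined, since $\beta$ shrinks as $T$ grows. This suggests that \eqref{eq:law} also holds in continuous time. Consider
\begin{equation}\label{eq:ode}
\dot x=b(t)+A(t)x+B(t)(x\otimes x),\qquad0\le t\le\tau,
\end{equation}
where $\tau$ is a positive integer and the coefficients are constant on each interval $[j,j+1)$. This includes autonomous equations. The coefficients are block-encoded as in \eqref{eq:oracles}, and $x(0)$ is block-encoded with normalization one. Assume that $\|x(t)\|\le1$, and that the forward propagator of the linearized equation between any two times has norm at most $K$.

The idea is that the recursion for the Taylor coefficients of a solution is itself a quadratic iteration. For a step $h$ and an order $p$, let $\mathcal P$ act on $u=(u_0,\dots,u_p)$ by keeping $u_0$ and making the simultaneous replacements
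\begin{equation}\label{eq:picard}
u_{k+1}\ \leftarrow\ \frac h{k+1}\Big([k=0]\,b+Au_k+B\sum_{i+j=k}u_i\otimes u_j\Big),\qquad0\le k<p .
\end{equation}
Starting from $(x,0,\dots,0)$, we apply $\mathcal P$ exactly $p$ times and then apply $u\mapsto(\sum_ku_k,0,\dots,0)$. The result is $\varphi_p(x)$, the Taylor polynomial of order $p$ in $h$ of the time-$h$ flow $\varphi(x)$.

\begin{theorem}\label{thm:ode}
Put $R=\beta K\tau$. A state of the form \eqref{eq:out} for $x(\tau)$, with $1/18$ in place of $1/6$, can be prepared with $\tO(\alpha K\tau(1+R^2))$ queries and $\tO((1+R^4)\log n)$ other gates per query. Under the conditions of Theorem~\ref{thm:lower}, with $\tau$ in place of $T$, estimating one coordinate of $x(\tau)$ within $1/8$ requires $\Omega(\alpha K\tau(1+R^2))$ queries.
\end{theorem}

\begin{proof}
Write $\|u\|_1=\sum_k\|u_k\|$, and suppose first that $h\alpha\le1/16$. If $\|u_0\|\le2$ and $\|u\|_1\le3$, then the new entries in \eqref{eq:picard} have total norm at most $h(4\alpha+9\beta)\le1$. So $\mathcal P$ preserves this set. On the set, the derivative of the new entries has norm at most $h(\alpha+6\beta)\le1/2$ with respect to $\|\cdot\|_1$. Since $u_0$ is kept, the derivative of every power of $\mathcal P$ has norm at most $2$ in the same sense.

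Now take $h=1/\lceil32\alpha\rceil$. The $k$-th Taylor term is homogeneous of degree $k$ in $h$. Applying the preceding bound with $2h$ shows that its norm is at most $3\cdot2^{-k}$. Hence $\|\varphi\|\le3$ and $\|\varphi-\varphi_p\|\le3\cdot2^{-p}$ on the complex ball of radius $2$. Cauchy's estimates give $\|\varphi'-\varphi_p'\|=O(2^{-p})$ and $\|\varphi''\|=O(1)$ on the ball of radius $3/2$.

Let $N_0=\tau/h$, and let $e_j$ be the error after $j$ applications of $\varphi_p$. As long as $\|e_j\|\le1/2$,
\[
e_{j+1}=\varphi'(x(jh))\,e_j+O(2^{-p}+\|e_j\|^2).
\]
Choose $p=O(\log(2\alpha K\tau/\epsilon))$ so that $K^2N_0^22^{-p}$ is a sufficiently small multiple of $\epsilon$. Induction gives $\|e_j\|=O(KN_02^{-p})$, which is at most $\epsilon/2$. The Jacobians of $\varphi_p$ along the computed trajectory then differ from those of $\varphi$ along the exact one by some $\zeta=O(KN_02^{-p})$. Expanding their products, we bound these by $K(1+K\zeta)^{N_0}\le2K$.

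We have obtained a quadratic iteration with $T=(p+1)N_0+1$ steps, the first of which loads $x(0)$. Its iterates have norm at most $3$. An interval of steps consists of a partial time step, some full time steps and another partial one. Since $\|u\|\le\|u\|_1\le\sqrt{p+1}\,\|u\|$, the sensitivity is at most $8\sqrt{p+1}\,K$.

The affine coefficients can be block-encoded with normalization $O(\sqrt p)$. The quadratic coefficient has normalization $h\beta$, because $|i,j\rangle\mapsto|i+j+1\rangle/(i+j+1)$ is a contraction. Dividing the iterates by $3$ multiplies this normalization by $3$. Theorem~\ref{thm:upper}, applied with accuracy $\epsilon/6$, now gives the upper bound.

For the lower bound, each step in Section~\ref{sec:lower} is the time-one map of an equation \eqref{eq:ode}. Part (a) corresponds to $\dot y^\ell=Q_\ell(y^{\ell-1})/(Gm_\ell)$, and parts (b) and (c) to growth and decay at rate $\ln2$. The bounds on the coefficients, the norm and the sensitivity hold at all real times by the same arguments. The oracle that depends on $\sigma$ is unchanged.
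\end{proof}

\section{Conclusions}

We have shown that $T$ steps of a quadratic iteration cost $\alpha KT(1+R^2)$ quantum queries in the worst case, up to logarithmic factors, and that the same holds for quadratic differential equations. This gives a sharp form to the question raised in \cite{SX}. A stable iteration can be simulated at a cost logarithmic in the dimension and polynomial in the number of steps. The dependence on the number of steps is nearly linear while $R=O(1)$. For a nonlinearity of constant strength it is cubic, and no quantum algorithm does better.

Our model has two restrictions. The oracles are queried in superposition over the step index, which the algorithms of \cite{SX} do not need. Also, $\beta$ bounds the operator norm of the coefficient matrix. This is the usual model for Carleman methods, but it gives a large normalization to terms such as $\|x\|^2x$, which are allowed in \cite{Reb}.

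The hard instances have time-dependent coefficients and need $K\ge7$. We do not know whether the exponent three is also optimal for autonomous maps, or for nonexpansive ones such as gradient descent on a convex objective. Nor do we know whether the gate count or the $\tO((1+R^2)\log n)$ qubits can be reduced.

\end{document}
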